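\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\begin{frontmatter}

\title{A Percolation Criterion for Memory-Type Null Controllability of Non-Autonomous Parabolic Equations with Analytic Memory}
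\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which moving controls work for a whole class of non-autonomous parabolic equations with memory. The diffusion is either uniformly elliptic with $C^2$ coefficients, in any dimension, or one-dimensional with the degenerate coefficient $b(t)x^K$, where $b$ is positive and Lipschitz and $0<K<2$, in divergence or non-divergence form. The potential is bounded and Lipschitz in time. The kernel $M(t,s)$ is real analytic and independent of $x$. Let $\Gamma\subset[0,T]\times\Ob$ be compact. We prove that every such equation is memory-type null controllable from every neighbourhood of $\Gamma$ if and only if $\Gamma$ \emph{percolates}, that is, cannot be enclosed in finitely many disjoint compact cylinders $J\times F$ with $F\ne\Ob$. In particular, every connected open space-time region that visits all of $\Ob$ is sufficient, without the separation hypotheses of earlier Carleman estimates. Visiting every point is not sufficient by itself: if $\Gamma$ does not percolate, then for each nonzero constant kernel some smooth potential destroys controllability from a neighbourhood of $\Gamma$.
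\end{abstract}

\begin{keyword}
Evolution equation with memory \sep moving control \sep degenerate parabolic equation \sep Carleman estimates \sep unique continuation
\MSC[2020] 93B05 \sep 93B07 \sep 35K65 \sep 45K05
\end{keyword}
\end{frontmatter}

\section{Introduction}

For a parabolic equation without memory, the position of the control hardly matters. Carleman estimates give null controllability from any open set and in any time \cite{FI,LR}. This remains true in one dimension when the diffusion vanishes like $x^K$ at the boundary and $K<2$, both in divergence form \cite{ACF,CMV} and in non-divergence form \cite{CFR}. It also survives a time-dependent factor in the diffusion \cite{AFI}.

\medskip
Memory changes the picture. Null controllability from a fixed subdomain fails in general (see \cite{GI,CZZ} and, for space-dependent kernels, \cite{X}). Moreover, a state that vanishes at time $T$ is set in motion again by its own past. Chaves-Silva, Zhang and Zuazua \cite{CZZ} therefore introduced \emph{memory-type null controllability}, in which the accumulated memory must vanish too, and obtained it with a moving support $\omega(t)$. The basic geometric question is how the support has to move. Two kinds of hypotheses have been used.

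\begin{itemize}
\item \emph{Separation.} The Carleman estimate of Chaves-Silva, Rosier and Zuazua \cite{CRZ} needs a region that is carried by a flow, visits every point, cuts the domain into two components during an interval of time, and meets every continuous path. Under these conditions, \cite{CZZ} treats the heat equation with kernels that are an exponential times a polynomial. The extension to analytic kernels is posed as a problem in \cite[Section~2]{LZZ}.
\item \emph{Covering.} For the heat equation with an analytic convolution kernel, Wang, Zhang and Zuazua \cite{WZZ} drive the state to zero, without a memory constraint, as soon as almost every point is controlled for a uniformly positive time. They show that this condition characterizes a two-sided observability inequality. Their proof uses the time analyticity of solutions. A covering condition for the memory-type problem with sums of exponentials is proposed in \cite{JG1}.
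\end{itemize}

Jha and George \cite{JG2} recently raised the problem for \emph{non-autonomous} degenerate equations with a two-time kernel $M(t,s)$, and their paper is our starting point. Time-dependent coefficients also arise whenever a nonlinear model, such as the monodomain system \cite{KS}, is linearized along a trajectory. Solutions are then no longer analytic in time, so one may ask whether separation is needed or covering still suffices. We show that the answer lies strictly between the two, and we find the exact condition.

\medskip
We study, in $Q_T=(0,T)\times\Omega$, the problems
\begin{equation}\label{eq:P}
(P_i)\quad
\begin{cases}
u_t-\cA_i(t)u+V(t,x)u+\displaystyle\int_0^tM(t,s)u(s)\,ds=f\,\mathbf 1_{\cO},\\
u(0)=u_0,
\end{cases}
\end{equation}
where $\cO=\{(t,x):x\in\omega(t)\}$ is the control region and
\[
\cA_i(t)u=
\begin{cases}
\operatorname{div}(\mathsf a(t,x)\nabla u),& i=0,\\
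b(t)x^Ku_{xx},& i=1,\\
b(t)(x^Ku_x)_x,& i=2.
\end{cases}
\]
The boundary conditions are of Dirichlet type, except that $(x^Ku_x)(t,0)=0$ when $i=2$ and $K\ge1$. The state space is $H=L^2(\Omega,\rho\,dx)$, with $\rho=x^{-K}$ if $i=1$ and $\rho=1$ otherwise.

\begin{assumption}\label{as}
All data are real, and the following hold.
\begin{itemize}
\item If $i=0$, then $\Omega\subset\mathbb R^n$ is bounded, connected and smooth, and $\mathsf a\in C^2([0,T]\times\Ob)$ is symmetric and positive definite.
\item If $i=1,2$, then $\Omega=(0,1)$, $0<K<2$, $b\in W^{1,\infty}(0,T)$ and $\min b>0$.
\item $V$ and $V_t$ belong to $L^\infty(Q_T)$.
\item $M$ is real analytic in a neighbourhood of $\{0\le s\le t\le T\}$, and $\cG$ is a finite-dimensional space of real analytic functions on $[0,T]$.
\end{itemize}
\end{assumption}

We call $(P_i)$ \emph{memory-type null controllable from $\cO$} if for each $u_0\in H$ there is $f\in L^2(0,T;H)$ such that
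\begin{equation}\label{eq:target}
u(T)=0\qquad\text{and}\qquad\int_0^Tg(s)u(s)\,ds=0\quad\text{for all }g\in\cG .
\end{equation}
The notion in \cite{CZZ,JG2} corresponds to $\cG=\operatorname{span}\{\widetilde M(T-\cdot)\}$. If $M$ is an exponential polynomial in $t-s$, one can take for $\cG$ the span of all the functions $M(t,\cdot)$. Then \eqref{eq:target} means that the system stays at rest after time $T$.

\subsection{Percolating sets}

A \emph{cylinder} is a set $J\times F$, where $J$ is a compact interval, possibly a point, and the \emph{base} $F\subset\Ob$ is compact. Control regions and neighbourhoods are taken relatively open in $[0,T]\times\Ob$.

\begin{definition}
A compact set $\Gamma\subset[0,T]\times\Ob$ \emph{percolates} if every finite family of pairwise disjoint cylinders covering $\Gamma$ has a member with base $\Ob$.
\end{definition}

By the \emph{model equation} with parameter $\mu$ we mean $(P_i)$ with $\mathsf a=\mathrm{Id}$ (or $b=1$), $M\equiv\mu$, and $\cG$ the space of constants. We call a potential \emph{smooth} if it satisfies Assumption~\ref{as} and is $C^\infty$ on $[0,T]\times\Ob$ when $i=0$, or on $[0,T]\times(0,1]$ when $i=1,2$.

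\begin{theorem}\label{thm:main}
Fix $T>0$, $i\in\{0,1,2\}$, the domain $\Omega$ or the exponent $K$ as in Assumption~\ref{as}, and a real number $\mu\neq0$. For a compact set $\Gamma\subset[0,T]\times\Ob$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Gamma$ percolates.
\item[(b)] For all data satisfying Assumption~\ref{as}, $(P_i)$ is memory-type null controllable from every neighbourhood $\cO$ of $\Gamma$, with $\|f\|_{L^2(0,T;H)}\le C\|u_0\|_H$. The constant depends on the data and on $\cO$.
\item[(c)] For every smooth potential, the model equation with parameter $\mu$ is memory-type null controllable from every neighbourhood of $\Gamma$.
\end{enumerate}
If (a) fails, $\mu>0$ and $\Gamma\subset\{t<T\}$, then for some smooth potential and some neighbourhood of $\Gamma$ the model equation is neither null nor approximately controllable, even without the memory constraint.
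\end{theorem}

The condition is easy to test. To \emph{merge} two intersecting cylinders is to replace them by $(J_1\cup J_2)\times(F_1\cup F_2)$. If $\Gamma$ has finitely many components, enclose each in its smallest cylinder and merge until the cylinders are disjoint. Then $\Gamma$ percolates exactly when the base $\Ob$ appears (Lemma~\ref{lem:geo}). This resembles the growth of rectangles in bootstrap percolation \cite{AL}, which explains the name.

For example, let two actuators cross overlapping parts of $[0,1]$, the second with a delay $d\ge0$:
\[
\Gamma_d=\{(t,t):0\le t\le\tfrac23\}\cup\{(t+d,t+\tfrac13):0\le t\le\tfrac23\},\qquad T>d+\tfrac23 .
\]
Every neighbourhood of $\Gamma_d$ satisfies the covering condition of \cite{WZZ}, whatever $d$ is. The set $\Gamma_d$ is connected only for $d=1/3$, and it percolates if and only if $d\le2/3$.

\begin{corollary}\label{cor}
Under Assumption~\ref{as}, $(P_i)$ is memory-type null controllable from every connected, relatively open $\cO\subset[0,T]\times\Ob$ whose spatial projection is $\Ob$.
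\end{corollary}

Our contributions are as follows.

First, percolation is sufficient. For instance, an arbitrarily small ball whose centre moves continuously in $\Ob$ is enough, provided the ball visits every point of $\Ob$. Of the hypotheses in \cite{CRZ}, the one on continuous paths already implies percolation. Since all analytic kernels are allowed, this also settles the question in \cite[Section~2]{LZZ} for the equation with memory of order zero.

Second, we identify the mechanism. If an adjoint solution vanishes on two intersecting open cylinders with connected bases, then it vanishes on the merged one. We turn this qualitative fact into observability by compactness, so no Carleman weight has to follow the motion of the control.

Third, percolation is necessary. Thus the covering condition of the autonomous theory does not extend to time-dependent potentials, even for a constant kernel.

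Theorem~\ref{thm:main} characterizes the sets that work for the whole class. An individual equation may need less. Our counterexamples use the potential, and we do not decide whether they can be produced by the factor $b(t)$ alone. Unlike \cite{JG2}, we let the control reach the boundary. Remark~\ref{rem:bdry} shows that this cannot be avoided.

\medskip
Section~\ref{sec:prelim} collects the functional setting and the auxiliary results. Section~\ref{sec:wp} treats well-posedness and duality. Section~\ref{sec:suff} proves (a)$\Rightarrow$(b) and Corollary~\ref{cor}. The implication (b)$\Rightarrow$(c) is trivial, and Section~\ref{sec:nec} proves the remaining assertions. The technical lemmas are proved in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Functional framework}

Write $\cA=\cA_i$, and let $A(t)=-\cA(t)$ with its boundary conditions. Its form domain is $H_0^1(\Omega)$ for $i=0,1$. For $i=2$ it consists of the $v\in L^2$ with $x^{K/2}v_x\in L^2$ that satisfy the prescribed Dirichlet conditions. It is standard that $A(t)$ is self-adjoint and uniformly positive in $H$, has compact resolvent, and has a domain $D$ independent of $t$; see \cite{ACF,CFR} for $i=1,2$.

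With $H$ as pivot space, the embeddings $D\subset H\subset D'$ are compact. The operators $A(t):D\to H$ and $A(t):H\to D'$ are isomorphisms, Lipschitz in $t$ together with their inverses. We denote the inner product of $H$ and the duality by $\la\cdot,\cdot\ra$, and we put $\|p\|_\cO^2=\iint_\cO p^2\rho\,dx\,dt$.

A function $\chi\in C^\infty(\Ob)$ is \emph{admissible} if $\partial_\nu\chi=0$ on $\partial\Omega$ (for $i=0$), or if it is constant near each endpoint (for $i=1,2$). Multiplication by such a function is bounded on $D$. Admissible functions form a dense subalgebra of $C(\Ob)$ that is stable under composition with smooth functions. In particular, admissible partitions of unity exist.

\subsection{Geometry}

If $\Gamma$ does not percolate, it is covered by finitely many disjoint cylinders $J_j\times F_j$ with $F_j\neq\Ob$. We can then choose intervals $(\alpha_j,\beta_j)\supset J_j$ and relatively open sets $W_j\supset F_j$ such that
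\begin{equation}\label{eq:enl}
\overline{W_j}\ne\Ob,\qquad\text{and the sets }[\alpha_j,\beta_j]\times\overline{W_j}\text{ are pairwise disjoint.}
\end{equation}

\begin{lemma}\label{lem:geo}
\begin{enumerate}
\item[(i)] If $\Gamma$ has finitely many components, it percolates if and only if merging their smallest enclosing cylinders produces the base $\Ob$.
\item[(ii)] If $\Gamma$ meets the graph of every continuous path $[0,T]\to\Omega$, it percolates.
\item[(iii)] If $\Gamma$ percolates and $\cO$ is a neighbourhood of $\Gamma$, there is a finite family $\mathcal C$ of cylinders in $\cO\cap\{0<t<T\}$, with connected bases, from which successive merging produces the base $\Ob$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Merging ends with a disjoint cover of $\Gamma$, so percolation forces the base $\Ob$ to appear. Conversely, in any disjoint cover each component lies in a single member. The same is then true of its enclosing cylinder and of every merged cylinder.

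(ii) Suppose that \eqref{eq:enl} holds. Start a path before all the times $\alpha_j$ and keep it at rest, with one exception. If it lies in $F_j$ at time $\alpha_j$, move it inside $W_j\cap\Omega$ to a point outside $F_j$ before $J_j$ begins. This is possible because $\Omega$ is connected. The path avoids every $J_j\times F_j$.

(iii) Cover $\Gamma$ by finitely many cylinders in $\cO$ with connected bases, and merge until they are disjoint. The base $\Ob$ must appear. Now replace each time interval by its image under the nearest-point map onto $[\varepsilon,T-\varepsilon]$. For small $\varepsilon$ the initial cylinders stay in $\cO$, and the same sequence of merges remains possible.
\end{proof}

\subsection{Auxiliary estimates}

Set $\cI_\tau v(t,x)=\big|\int_\tau^t|v(s,x)|\,ds\big|$. The next two lemmas combine Carleman estimates with the device of Bukhgeim and Klibanov \cite{BK}: a Volterra integral can be absorbed if it starts at the time where the weight is largest. We write $v\in H^{1,2}$ if $v,v_t,\nabla v,\nabla^2v\in L^2$.

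\begin{lemma}\label{lem:lat}
Let $I\subset(0,T)$ be an open interval, $\tau\in I$, and let $U\subset\Omega$ be open and connected. Suppose that $v\in H^{1,2}_{\rm loc}(I\times U)$ satisfies $|v_t-\cA v|\le L(|v|+\cI_\tau v)$ and vanishes on $I\times B$ for some ball $B\subset U$. Then $v=0$ on $I\times U$.
\end{lemma}

\begin{lemma}\label{lem:glob}
Let $0<t_0<t_1<T$ and let $\omega_0\Subset\Omega$ be a ball. There is $t_*\in(t_0,t_1)$ with the following property. If $v\in L^2(t_0,t_1;D)\cap H^1(t_0,t_1;H)$ and
\[
|v_t-\cA v|\le L(|v|+\cI_{t_*}v)+|h|,
\]
then for every compact interval $J\subset(t_0,t_1)$
\[
\|v\|_{L^2(J;H)}\le C_{J,L}\big(\|v\|_{L^2((t_0,t_1)\times\omega_0)}+\|h\|_{L^2(t_0,t_1;H)}\big).
\]
\end{lemma}

The third lemma says that one moment controls an initial layer, uniformly in the frequency.

\begin{lemma}\label{lem:mom}
For each integer $k\ge0$ there is $C_k$ such that, for all $\lambda,\delta>0$ and $y\in H^1(0,\delta)$,
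\[
\|t^{k+1/2}y\|_{L^2(0,\delta)}\le C_k\Big|\int_0^\delta t^ky\,dt\Big|+C_k\delta^{1/2}\|t^{k+1}(y'+\lambda y)\|_{L^2(0,\delta)} .
\]
\end{lemma}

\section{Well-posedness and duality}\label{sec:wp}

\begin{proposition}\label{prop:wp}
Let $0\le\alpha<\beta\le T$, let $V(t,x)$ and $N(t,s)$ be bounded, and put
$\mathcal Lv=v'+(A+V)v+\int_\alpha^tN(t,s)v(s)\,ds$.
\begin{enumerate}
\item[(i)] For $v_\alpha\in H$ and $h\in L^2(\alpha,\beta;H)$, the problem $\mathcal Lv=h$, $v(\alpha)=v_\alpha$ has a unique energy solution, and $\|v\|_{C([\alpha,\beta];H)}\le C(\|v_\alpha\|_H+\|h\|_{L^2(H)})$. If $v_\alpha=0$, then $\|v\|_{L^2(D)}+\|v'\|_{L^2(H)}\le C\|h\|_{L^2(H)}$. In general $v$ has this regularity away from $t=\alpha$.
\item[(ii)] If $v\in L^2(\alpha,\beta;H)\cap H^1(\alpha,\beta;D')$ and $v(\alpha)=0$, then
\begin{equation}\label{eq:MR}
\|v\|_{L^2(\alpha,\beta;H)}\le C\|\mathcal Lv\|_{L^2(\alpha,\beta;D')} .
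\end{equation}
\end{enumerate}
The constants do not depend on $\alpha$ and $\beta$.
\end{proposition}

\begin{proof}
For $V=N=0$, (i) is Lions' theorem for symmetric forms \cite{Lions}. When $i=1,2$, one first takes $\int_0^tb$ as the time variable. The terms with $V$ and $N$ are added by a contraction argument and Gronwall's lemma. The last assertion of (i) follows with a cut-off in time.

For $N=0$, (ii) follows by pairing $\mathcal Lv$ with the solution of $-w'+(A+V)w=v$, $w(\beta)=0$, and using (i). For general $N$, this shows that $y(t)=\|v\|^2_{L^2(\alpha,t;H)}$ satisfies $y(t)\le C\|\mathcal Lv\|_{L^2(D')}^2+C\int_\alpha^ty$. Gronwall's lemma concludes.
\end{proof}

We write the adjoint problem forward in time. In it, $A$, $V$, $\cG$, $\Gamma$ and $\cO$ stand for their images under $t\mapsto T-t$. This reflection preserves Assumption~\ref{as} and percolation. With $N(t,s)=M(T-s,T-t)$ and a basis $g_1,\dots,g_r$ of $\cG$, the adjoint problem is
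\begin{equation}\label{eq:adj}
p'+(A+V)p+\int_0^tN(t,s)p(s)\,ds+\sum_{j=1}^rg_j(t)z_j=0,\qquad p(0)=p_0,
\end{equation}
where $p_0,z_j\in H$. Integration by parts and Fubini's theorem give, for $f$ supported in the control region,
\begin{equation}\label{eq:dual}
\la u(T),p_0\ra-\sum_j\Big\la\int_0^Tg_j(t)u(T-t)\,dt,z_j\Big\ra=\la u_0,p(T)\ra+\int_0^T\la f(T-t),p(t)\ra\,dt .
\end{equation}
As in \cite[Proposition~2.1]{CZZ}, assertion (b) follows from the observability inequality
\begin{equation}\label{eq:obs}
\|p(T)\|_H\le C\|p\|_\cO\qquad\text{for all solutions of \eqref{eq:adj}.}
\end{equation}
Indeed, \eqref{eq:obs} makes $p|_\cO\mapsto-\la u_0,p(T)\ra$ a bounded functional. The Hahn--Banach and Riesz theorems then provide $f$, with $\|f\|\le C\|u_0\|$, for which the right-hand side of \eqref{eq:dual} vanishes for all $p_0$ and $z_j$.

\section{Observability from percolating sets}\label{sec:suff}

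Let $\Gamma$ percolate, let $\cO$ be a neighbourhood of $\Gamma$, and take $\mathcal C$ from Lemma~\ref{lem:geo}(iii). Since $\cO$ is open, there are $0<t_0<t_1$ and a ball $\omega_0\Subset\Omega$ such that
\[
(t_0,t_1)\times\omega_0\subset\cO,\qquad\text{and every member of $\mathcal C$ lies in }\{t_1<t<T\}.
\]
Fix $\delta_0\in(0,1)$ such that $N$ and the $g_j$ extend to bounded holomorphic functions on the complex $3\delta_0$-neighbourhoods of $\{0\le s\le t\le T\}$ and of $[0,T]$, respectively. Let $\mathcal U$ be the complex $\delta_0$-neighbourhood of $[0,T]$. For a holomorphic function $m$ on $\mathcal U$ with values in the complexification of $D'$, put $\|m\|_*=\sup_{\mathcal U}\|m\|_{D'}$.

Given $t_*\in(0,t_1)$, let $\cS$ be the set of pairs $(p,m)$ such that $\|m\|_*<\infty$, $p\in L^2(t_*,T;H)\cap H^1(t_*,T;D')$, and
\begin{equation}\label{eq:rec}
p'+(A+V)p+\int_{t_*}^tN(t,s)p(s)\,ds+m(t)=0
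\end{equation}
on $(t_*,T)$. It is a Banach space with the norm $\|p\|_{L^2(t_*,T;H)}+\|m\|_*$, which also controls $\|p'\|_{L^2(D')}$. We have
\begin{equation}\label{eq:trace}
\|p(T)\|_H\le C\|(p,m)\|_\cS .
\end{equation}
To see this, note that $\tilde p=p+A^{-1}m$ satisfies $\tilde p'+A\tilde p=-Vp-\int_{t_*}^tNp+(A^{-1}m)'$. Both $\tilde p$ and the right-hand side are bounded in $L^2(t_*,T;H)$ by $C\|(p,m)\|_\cS$. After a cut-off near $t_*$, \eqref{eq:MR} identifies $\tilde p$ with an energy solution, and Proposition~\ref{prop:wp}(i) gives \eqref{eq:trace}.

\subsection{Unique continuation}

A \emph{box} is a set $I\times U$, where $I\subset(t_*,T)$ is an open interval and $U\subset\Omega$ is open and connected.

\begin{proposition}\label{prop:merge}
Let $(p,m)\in\cS$. If $p$ vanishes on two intersecting boxes $I_1\times U_1$ and $I_2\times U_2$, then it vanishes on $(I_1\cup I_2)\times(U_1\cup U_2)$.
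\end{proposition}

\begin{proof}
By symmetry it suffices to show that $p=0$ on $I_2\times U_1$. Let $I^*\supset I_1$ be the largest open interval such that $p=0$ on $I^*\times U_1$, and take $\tau\in I^*\cap I_2$. On $I_\tau=(\max\{t_*,\tau-\delta_0\},T)$, equation \eqref{eq:rec} reads
\begin{equation}\label{eq:tau}
p'+(A+V)p+\int_\tau^tN(t,s)p(s)\,ds=-m_\tau(t),\qquad m_\tau(t)=m(t)+\int_{t_*}^\tau N(t,s)p(s)\,ds,
\end{equation}
and $m_\tau:I_\tau\to D'$ is analytic. For $\phi\in C_c^\infty(U_1)$, the equation shows that $\la m_\tau(t),\phi\ra=0$ for $t$ near $\tau$, hence for all $t\in I_\tau$. Therefore
\[
p_t-\cA p=-Vp-\int_\tau^tN(t,s)p(s)\,ds\qquad\text{in }I_\tau\times U_1 .
\]
The right-hand side is in $L^2_{\rm loc}$, so interior parabolic regularity gives $p\in H^{1,2}_{\rm loc}$ there. Apply Lemma~\ref{lem:lat} on $(I_\tau\cap I_2)\times U_1$, with $B\subset U_1\cap U_2$. It yields $I_\tau\cap I_2\subset I^*$. Since $\tau\in I^*\cap I_2$ is arbitrary and $\delta_0$ is fixed, $I_2\subset I^*$.
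\end{proof}

\begin{proposition}\label{prop:uc}
If $(p,m)\in\cS$ and $p=0$ on $\cO\cap\{t>t_*\}$, then $p(T)=0$.
\end{proposition}

\begin{proof}
Since $\partial\Omega$ is smooth, a connected compact set $F\subset\Ob$ has arbitrarily small neighbourhoods $W$ with $W\cap\Omega$ connected. Hence, by Proposition~\ref{prop:merge}, if $p$ vanishes near two intersecting cylinders with connected bases, it vanishes near the merged cylinder. The base of the latter is again connected.

Starting from $\mathcal C$, we find an open interval $I$ such that $p=0$ on $I\times\Omega$. Take $\tau\in I$. By \eqref{eq:tau}, $m_\tau$ vanishes near $\tau$, hence on $[\tau,T]$. Now \eqref{eq:MR} gives $p=0$ on $[\tau,T]$.
\end{proof}

\subsection{Observability up to a compact term}

Write $N(t,s)=\sum_{k\ge0}s^kN_k(t)$ for $t\in\mathcal U$ and $|s|<2\delta_0$. The choice of $t_*$ depends on the following alternative.

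\smallskip
\emph{Case I: every $N_k$ belongs to $\cG$.} Then
\[
N(t,s)=\sum_{j=1}^rg_j(t)n_j(s)
\]
with $n_j$ analytic on $[0,T]$. Indeed, choose $\tau_1,\dots,\tau_r\in[0,T]$ within $\delta_0$ of $T$ such that the matrix $(g_j(\tau_l))$ is invertible, and define the $n_j$ by imposing the identity at $t=\tau_l$. The identity holds for small $s$, hence everywhere by analytic continuation. It extends $N$ to $\mathcal U\times[0,T]$. We take $t_*$ from Lemma~\ref{lem:glob}.

\emph{Case II: there is a least $k$ with $N_k\notin\cG$.} We put $g_{r+1}=N_k$ and $t_*=\delta$, where $\delta<\min\{\delta_0,t_0\}$ will be chosen small.

\smallskip
In both cases a solution of \eqref{eq:adj} satisfies \eqref{eq:rec} on all of $(0,T)$, with
\[
m(t)=\int_0^{t_*}N(t,s)p(s)\,ds+\sum_{j=1}^rg_j(t)z_j=\sum_jg_j(t)w_j+R(t),\qquad w_j\in H .
\]
In Case I the last sum has $r$ terms and $R=0$. In Case II it has $r+1$ terms, and Taylor's formula in $s$ gives
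\begin{equation}\label{eq:R}
w_{r+1}=\int_0^\delta s^kp(s)\,ds,\qquad\|R\|_*\le C\int_0^\delta s^{k+1}\|p(s)\|_{D'}\,ds\le C\delta X,
\end{equation}
where $X=\|t^{k+1/2}p\|_{L^2(0,\delta;D')}$. We write $|w|=\sum_j\|w_j\|_{D'}$.

\begin{proposition}\label{prop:fred}
With $\delta$ small enough in Case II, every solution of \eqref{eq:adj} satisfies
\[
\|(p,m)\|_\cS\le C\mathcal R,\qquad\text{where }\mathcal R=\|p\|_\cO+\|p\|_{L^2(t_*,T;D')} .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: recovering the coefficients $w_j$.} The bases of the cylinders in $\mathcal C$ cover $\Ob$. So there are finitely many open intervals $I_l\subset(t_1,T)$ and an admissible partition of unity $(\chi_l)$ with $I_l\times\operatorname{supp}\chi_l\subset\cO$. By analyticity, the $g_j$ are linearly independent on each $I_l$. Choose $\zeta_{jl}\in C_c^\infty(I_l)$ such that $\int\zeta_{jl}g_{j'}$ is $1$ for $j'=j$ and $0$ otherwise. Testing \eqref{eq:rec} with $\zeta_{jl}\chi_lv$, $v\in D$, gives
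\[
\la w_j,\chi_lv\ra=\int\big\la p,\zeta_{jl}'\chi_lv-\zeta_{jl}(A+V)(\chi_lv)\big\ra\,dt-\int\zeta_{jl}\Big\la\int_{t_*}^tNp\,ds+R,\chi_lv\Big\ra\,dt .
\]
The first integral involves $p$ only on $\cO$. Summing over $l$, we obtain
\begin{equation}\label{eq:w}
|w|\le C(\mathcal R+\|R\|_*),
\end{equation}
with $C$ independent of $t_*$.

\emph{Step 2: the solution just before $t_*$.} We claim that, for some $\eta>0$,
\begin{equation}\label{eq:layer}
\|m\|_*+\|p\|_{L^2(t_*-\eta,t_*;H)}\le C\mathcal R .
\end{equation}

In Case I, \eqref{eq:w} gives $\|m\|_*\le C\mathcal R$. Let $p_1'+Ap_1=-m$ with $p_1(t_0)=0$. By \eqref{eq:MR}, $\|p_1\|_{L^2(t_0,t_1;H)}\le C\mathcal R$. The function $v=p-p_1$ satisfies the hypothesis of Lemma~\ref{lem:glob} with $h=C(|p_1|+\cI_{t_*}p_1)$. This gives \eqref{eq:layer}.

In Case II the constants are independent of $\delta$ until $\delta$ is fixed. On $(0,\delta)$ we have
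\[
p'+(A+V)p=h,\qquad h(t)=-m(t)+\int_t^\delta N(t,s)p(s)\,ds .
\]
Since $t^{k+1}\le s^{k+1}$ in the last integral, \eqref{eq:R} gives $\|t^{k+1}h\|_{L^2(0,\delta;D')}\le C(|w|+X)$. Applying \eqref{eq:MR}, without a Volterra term, to $t^{k+2}p$, we get
\begin{equation}\label{eq:Y}
\|t^{k+2}p\|_{L^2(0,\delta;H)}\le C(|w|+X).
\end{equation}
Choose $c$ so that $\Lambda=A(0)+V(0)+c\ge1$. This operator is self-adjoint, with domain $D$ and compact resolvent, and $\|\Lambda^{-1}\cdot\|_H$ is an equivalent norm on $D'$. The Lipschitz dependence on $t$ gives
\[
\|p'+\Lambda p\|_{D'}\le\|h\|_{D'}+C\|p\|_{D'}+Ct\|p\|_H .
\]
Hence $\|t^{k+1}(p'+\Lambda p)\|_{L^2(0,\delta;D')}\le C(|w|+X)$. Apply Lemma~\ref{lem:mom} to each coordinate of $\Lambda^{-1}p$ in an orthonormal eigenbasis of $\Lambda$, and sum the squares. The result is
\[
X\le C\|w_{r+1}\|_{D'}+C\delta^{1/2}(|w|+X).
\]
As $X$ is finite, $X\le C|w|$ for small $\delta$. Then \eqref{eq:w} and \eqref{eq:R} give $|w|\le C\mathcal R+C\delta|w|$. We fix $\delta$ so small that $|w|+X\le C\mathcal R$. Now \eqref{eq:R} and \eqref{eq:Y} yield \eqref{eq:layer} with $\eta=\delta/2$.

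\emph{Step 3: later times.} Let $\zeta$ be smooth, zero at $\alpha=t_*-\eta$, and equal to $1$ on $[t_*,T]$. By \eqref{eq:rec}, $\mathcal L(\zeta p)+\zeta m$ involves only the values of $p$ on $(\alpha,t_*)$, and its norm in $L^2(\alpha,T;H)$ is at most $C\|p\|_{L^2(\alpha,t_*;H)}$. So \eqref{eq:MR} and \eqref{eq:layer} give $\|p\|_{L^2(t_*,T;H)}\le C\mathcal R$.
\end{proof}

\subsection{Memory-type null controllability}

\begin{proof}[Proof of (a)$\Rightarrow$(b)]
We use the compactness--uniqueness method, which was applied to autonomous equations with memory in \cite{WZZ}. Let $\mathcal E$ be the closure in $\cS\times L^2(\cO,\rho\,dx\,dt)$ of the set of triples $\xi=(p,m,p|_\cO)$ arising from \eqref{eq:adj}. Let $O\xi$ be the third component, and let $\mathcal K\xi=p\in L^2(t_*,T;D')$. The operator $\mathcal K$ is compact by the Aubin--Lions lemma, and Proposition~\ref{prop:fred} gives
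\[
\|\xi\|\le C(\|O\xi\|+\|\mathcal K\xi\|),\qquad\xi\in\mathcal E .
\]
By Peetre's lemma, such an inequality implies that $O$ has closed range. Thus $\operatorname{dist}(\xi,\ker O)\le C\|O\xi\|$. The map $\xi\mapsto p(T)\in H$ is bounded by \eqref{eq:trace}, and it vanishes on $\ker O$ by Proposition~\ref{prop:uc}. This proves \eqref{eq:obs}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Choose finitely many cylinders in $\cO$ whose bases are connected and cover $\Ob$, and join them by paths in $\cO$. The resulting compact set is connected, and it percolates by Lemma~\ref{lem:geo}(i).
\end{proof}

\section{Necessity of percolation}\label{sec:nec}

We now consider the model equation, so $A$ does not depend on $t$. With $g_1=1$ and $q=z_1/\mu+\int_0^tp$, the adjoint equation becomes
\begin{equation}\label{eq:q}
q_{tt}+Aq_t+Vq_t+\mu q=0,\qquad p=q_t .
\end{equation}
Where $q_t>0$, this equation can be solved for $V$. We shall construct exact solutions that vanish near a given cylinder and have $q_t>0$ on a shell around it. We then glue them without losing positivity.

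Let $\phi_1>0$ be the first eigenfunction of $A$. We write $v\gg0$ on a set if $v\ge c\phi_1$ there for some constant $c>0$. Put
\[
\cX=
\begin{cases}
\{v\in C^\infty(\Ob):v=\Delta v=0\text{ on }\partial\Omega\},& i=0,\\
\{v\in D\cap C^\infty((0,1]):|v|+|Av|\le C_v\phi_1\},& i=1,2,
\end{cases}
\]
with the natural Fr\'echet topology. The following lemma is proved in Section~\ref{sec:app}.

\begin{lemma}\label{lem:X}
The norm $\sup(|v|+|Av|)/\phi_1$ is finite and continuous on $\cX$, and multiplication by an admissible function is continuous on $\cX$. The space $\bigcap_jD(A^j)$ embeds continuously in $\cX$. If $\kappa>0$ and $0\le g\in C_c^\infty(\Omega)$ with $g\neq0$, then $(A+\kappa)^{-1}g\gg0$ on $\Omega$.
\end{lemma}

\subsection{A solution that vanishes on one cylinder}

\begin{proposition}\label{prop:loc}
Let $\alpha<\beta<T_+$ and let $J\times F$ be a cylinder with $J\subset(\alpha,\beta)$. Let $W\supset F$ be relatively open with $\overline W\ne\Ob$. There exist
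\begin{itemize}
\item an admissible $\chi$ with $0\le\chi\le1$ and $S=\operatorname{supp}\chi\subset W$,
\item a cylinder $Z$ with $J\times F\subset Z\subset(\alpha,\beta)\times\operatorname{int}\{\chi=1\}$, the interior being relative to $\Ob$,
\item a function $\hat q\in C^\infty([\alpha,T_+];\cX)$,
\end{itemize}
such that:
\begin{enumerate}
\item[(i)] $\hat q$ solves \eqref{eq:q} for $x\in W$, with $V=-\mu(t-\alpha)$;
\item[(ii)] $\hat q=0$ near $J\times F$;
\item[(iii)] $\hat q_t\gg0$ and $\mu\hat q\gg0$ on $([\alpha,T_+]\times S)\setminus Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may take $\alpha=0$. Put $\kappa=1+|\mu|T_+$, so that $\kappa+\mu t\ge1$ on $[0,T_+]$. Choose $\delta>0$ with $J\subset(\delta,\beta-\delta)$. The operator $Pq=q_{tt}+Aq_t-\mu tq_t+\mu q$ satisfies
\begin{equation}\label{eq:fact}
\partial_tPq=(\partial_t+A-\mu t)q_{tt},\qquad P(th-\mu^{-1}Ah)=0\quad\text{for every }h=h(x).
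\end{equation}
A decoupling of this kind, for a special autonomous equation, appears in \cite[Section~2]{CRZ}.

\emph{Step 1: a solution of the heat equation in $W$ with compact support in time.} Take a ball $B\Subset\Omega\setminus\overline W$ and a nonzero $0\le g\in C_c^\infty(B)$. Put $v_0=(A+\kappa)^{-1}g\gg0$. The equation $v_t+(A+\kappa)v=f\mathbf 1_B$ is null controllable, by Lemma~\ref{lem:glob} and duality. So it has a controlled solution that equals $v_0$ for $t\le\delta/3$ and vanishes for $t\ge2\delta/3$.

After mollifying in time, we have $v\in C^\infty(\mathbb R;D)$, with $v=v_0$ near $t=0$ and $v=0$ near $t=\delta$. Moreover $v_t+(A+\kappa)v=0$ outside $\overline B$, where $v$ is therefore smooth. Let $\xi$ vanish near $\overline B$, with $1-\xi\in C_c^\infty(\Omega\setminus\overline W)$. Then
\[
A(\xi v)=-\xi(v_t+\kappa v)+[A,\xi]v,
\]
and the commutator is smooth with compact support in $\Omega$. By induction, $\xi v\in C^\infty(\mathbb R;D(A^j))$ for all $j$. Hence $r=e^{\kappa t}\xi v_t$ belongs to $C_c^\infty((0,\delta);\cX)$, and
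\[
r_t+Ar=0,\qquad\int e^{-\kappa t}r\,dt=-v_0\qquad\text{in }W .
\]

\emph{Step 2: a solution vanishing for $\delta\le t\le\beta-\delta$.} Let $E(t)=e^{\mu t^2/2}$. For a polynomial $\Pi$, put $r_-=\Pi(-\partial_t)r$ and $G=\Pi(\partial_t)E$. Then
\[
\int Er_-\,dt=\int Gr\,dt,\qquad\int E'r_-\,dt=\int G'r\,dt .
\]
Since $\mu\ne0$, the function $G$ ranges over all products of $E$ with a polynomial. These are dense in $C^1$ on any compact interval, so we can take $G$ close to $e^{-\kappa t}$ in $C^1[0,\delta]$.

Construct $r_+$ in the same way from $r(t-\beta+\delta)$, with $G$ close to $-e^{-\kappa(t-\beta+\delta)}$ in $C^1[\beta-\delta,\beta]$. As $|r|\le C\phi_1$, we obtain in $W$
\begin{equation}\label{eq:moments}
\Big|\int Er_\pm\,dt\mp v_0\Big|+\Big|\int E'r_\pm\,dt\pm\kappa v_0\Big|\le\varepsilon\phi_1,
\end{equation}
with $\varepsilon$ as small as we wish.

Define $y\in C^\infty([0,T_+];\cX)$ by
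\[
y_{tt}=E(r_-+r_+),\qquad y=0\ \text{ for }\delta\le t\le\beta-\delta .
\]
By \eqref{eq:fact}, $Py$ is independent of $t$ in $W$, so $Py=0$ there. Let $J'\subset(0,\beta)$ be a compact interval containing $[\delta,\beta-\delta]$ and the time supports of $r_\pm$. Since $E'=\mu tE$, we have for $t\notin J'$
\[
y_t=\pm\int Er_\pm,\qquad\mu y=\pm\Big(\mu t\int Er_\pm-\int E'r_\pm\Big),
\]
with the upper signs after $J'$ and the lower signs before $J'$. By \eqref{eq:moments}, these functions differ from $v_0$ and $(\kappa+\mu t)v_0$ by at most $C\varepsilon\phi_1$. For small $\varepsilon$ we conclude that
\begin{equation}\label{eq:ypos}
y_t\gg0\quad\text{and}\quad\mu y\gg0\qquad\text{on }([0,T_+]\setminus J')\times W .
\end{equation}

\emph{Step 3: a solution vanishing near $F$.} Choose an admissible $\psi$ with $\psi<0$ on $F$ and $\psi>1$ outside $W$. By Sard's theorem, after adding a small constant we have $\nabla\psi\ne0$ on $\{\psi=0\}$. Let $h_0=e^{-1/\psi}\phi_1$ where $\psi>0$, and $h_0=0$ elsewhere. Then $h_0\in\cX$. Admissibility gives $|\nabla\psi\cdot\nabla\phi_1|\le C\phi_1$. Hence, as $\psi\to0^+$,
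\[
-Ah_0=\big(a|\nabla\psi|^2\psi^{-4}+O(\psi^{-3})\big)h_0,
\]
where $a=1$ for $i=0$ and $a=x^K$ otherwise. The factor $a|\nabla\psi|^2$ has a positive lower bound near $\{\psi=0\}$. So there is $\eta\in(0,1/3)$ such that $-Ah_0\ge\kappa h_0$ on $\{\psi\le3\eta\}$. On this set
\begin{equation}\label{eq:hpos}
\mu(th_0-\mu^{-1}Ah_0)\ge h_0\ge0,\qquad0\le t\le T_+ .
\end{equation}

Let $\chi$ be a smooth function of $\psi$ with values in $[0,1]$, equal to $1$ for $\psi\le2\eta$ and to $0$ for $\psi\ge3\eta$. Put $Z=J'\times\{\psi\le\eta\}$ and
\[
\hat q=th-\mu^{-1}Ah+\sigma y,
\]
for the moment with $h=h_0$. Properties (i) and (ii) hold by construction. For $t\notin J'$, (iii) follows from \eqref{eq:ypos} and \eqref{eq:hpos}, for any $\sigma>0$. On $\{\psi>\eta\}$ we have $h_0\gg0$, while $|y|+|y_t|\le C\phi_1$. So (iii) holds there too once $\sigma>0$ is fixed small enough.

\emph{Step 4: compatibility at the boundary.} It remains to ensure that $Ah\in\cX$. For $i=1,2$ this holds with $h=h_0$, which is a multiple of $\phi_1$ near each endpoint.

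For $i=0$ we need $\Delta^2h=0$ on $\partial\Omega$. Let $d(x)$ be the distance to $\partial\Omega$ and $\pi(x)$ the nearest boundary point. Take $\zeta\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and set
\[
h=h_0-\tfrac1{24}\,(\Delta^2h_0)(\pi(x))\,d^4\zeta(d/\epsilon).
\]
Then $h=\Delta h=\Delta^2h=0$ on $\partial\Omega$, and
\[
|h-h_0|+|\Delta(h-h_0)|\le Cd^2\mathbf 1_{\{d\le\epsilon\}}\le C\epsilon\phi_1 .
\]
So (iii) persists for small $\epsilon$. Since $\Delta^2h_0=0$ on $\{\psi<0\}$, the function $h$ still vanishes near $F$ for small $\epsilon$. Property (i) holds for any $h$, by \eqref{eq:fact}.
\end{proof}

\subsection{Gluing}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Suppose that $\Gamma$ does not percolate. Take a cover as in \eqref{eq:enl}, numbered so that $\alpha_1\le\alpha_2\le\cdots$. Choose $T_-\le0$ and $T_+\ge T$ with $[\alpha_j,\beta_j]\subset(T_-,T_+)$ for all $j$. Let $\chi_j,S_j,Z_j,\hat q_j$ be given by Proposition~\ref{prop:loc}.

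Choose $\alpha_j'>\alpha_j$ with $Z_j\subset\{t>\alpha_j'\}$, and put $O_j=(\alpha_j',\beta_j)\times\operatorname{int}\{\chi_j=1\}$. This is a neighbourhood of $Z_j$. We construct functions $q_j\in C^\infty([T_-,T_+];\cX)$ with the following properties:
\begin{enumerate}
\item[(1)] $q_j$ is a constant multiple of $\hat q_l$ on $O_l$, for each $l\le j$;
\item[(2)] outside $Z_1\cup\dots\cup Z_j$ we have $\partial_tq_j\gg0$, and also $-q_j\gg0$ if $\mu<0$.
\end{enumerate}
Start with $q_0=(t-T_-)\phi_1$ if $\mu>0$, and with $q_0=(t-T_+-1)\phi_1$ if $\mu<0$.

Suppose that $q_{j-1}$ is given. The column $[\alpha_j,T_+]\times S_j$ does not meet $O_l$ for $l<j$. Indeed, if $\overline{W_l}$ meets $\overline{W_j}$, then \eqref{eq:enl} and the numbering force $\beta_l<\alpha_j$. So the inequalities in (2) hold for $q_{j-1}$ on the whole column.

Let $\theta(t)$ be smooth and nondecreasing, zero near $(-\infty,\alpha_j]$ and equal to $1$ on $[\alpha_j',\infty)$. Choose $c>0$ such that
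\[
c\,\hat q_j\ge q_{j-1}\qquad\text{on }[\alpha_j,\alpha_j']\times S_j .
\]
If $\mu>0$, a large $c$ works, because $\hat q_j\gg0$ there. If $\mu<0$, a small $c$ works, because $-q_{j-1}\gg0$ there. Define
\[
q_j=(1-\theta\chi_j)q_{j-1}+c\,\theta\chi_j\hat q_j .
\]
This changes $q_{j-1}$ only in the column, so (1) holds. Moreover,
\[
\partial_tq_j=(1-\theta\chi_j)\partial_tq_{j-1}+c\,\theta\chi_j\partial_t\hat q_j+\theta'\chi_j(c\,\hat q_j-q_{j-1}),
\]
and the last term is nonnegative. Thus (2) follows from Proposition~\ref{prop:loc}(iii).

Let $q$ be the last function constructed, and set
\[
V=-\frac{q_{tt}+Aq_t+\mu q}{q_t}\quad\text{outside }\bigcup_jZ_j,\qquad V=-\mu(t-\alpha_j)\quad\text{on }O_j .
\]
The definitions agree on the overlaps, by (1). The numerator, the denominator and their time derivatives are $O(\phi_1)$, and the denominator is at least $c\phi_1$. Hence $V$ and $V_t$ are bounded. Up to a non-degenerate part of the boundary, both numerator and denominator remain smooth after division by $\phi_1$. So $V$ is a smooth potential.

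Now $p=q_t$ solves \eqref{eq:adj} with $p_0=q_t(0)$ and $z_1=\mu q(0)$, and it vanishes on a neighbourhood $\cO$ of $\Gamma$. The sections of the $Z_j$ at time $T$ are disjoint proper compact subsets of the connected set $\Ob$, so they do not cover it. By (2), $p(T)\ne0$. For $u_0=p(T)$, the right-hand side of \eqref{eq:dual} equals $\|p(T)\|_H^2>0$ for every control. Thus \eqref{eq:target} is impossible for the potential $V(T-t,x)$. This proves (c)$\Rightarrow$(a).

Finally, let $\mu>0$ and $\Gamma\subset\{t<T\}$. After the reflection of time, $\Gamma\subset\{t>0\}$. We may then take all $\alpha_j>0$ and $T_-=0$, which gives $z_1=0$ and $p_0=\phi_1$. Identity \eqref{eq:dual} becomes
\[
\la u(T),\phi_1\ra=\la u_0,p(T)\ra\qquad\text{for every control.}
\]
This rules out both null and approximate controllability.
\end{proof}

\begin{remark}\label{rem:bdry}
The requirement in \cite{JG2} that $\omega(t)\subset\subset(0,1)$ for every $t$ excludes memory-type null controllability, already for the model equation with $V=0$. Suppose the contrary. By the closed graph theorem, controls can be chosen with $\|f\|\le C\|u_0\|$. Integrating \eqref{eq:P} in time and using \eqref{eq:target} gives
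\[
u_0=\mu\int_0^T(T-s)u(s)\,ds-\int_0^Tf\mathbf 1_\cO\,dt .
\]
Take $u_0$ of norm one, supported in $(0,\varepsilon)$, and let $\varepsilon\to0$. The first term on the right is bounded in the form domain, hence precompact in $H$. So its norm on $(0,\varepsilon)$ tends to zero. The norm of the second term on $(0,\varepsilon)$ is at most $C\sup_{x<\varepsilon}|\{t:x\in\omega(t)\}|^{1/2}$, which tends to zero by dominated convergence. This is a contradiction.
\end{remark}

\section{Appendix}\label{sec:app}

In Lemmas~\ref{lem:lat} and \ref{lem:glob} we may assume $b=1$ when $i=1,2$, by taking $\int_0^tb$ as the time variable. If a weight $\Theta\ge0$ is nondecreasing in $t$ for $t<\tau$ and nonincreasing for $t>\tau$, the Cauchy--Schwarz inequality gives, for each $x$ and each bounded interval $I\ni\tau$,
\begin{equation}\label{eq:BK}
\int_I\Theta\,(\cI_\tau v)^2\,dt\le|I|^2\int_I\Theta\,v^2\,dt .
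\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lat}]
We use the following classical estimate for uniformly parabolic operators with $C^1$ principal coefficients \cite[Section~3]{Y}. Let $d\in C^2$, $\Psi=d(x)-t^2$, and let $\Sigma$ be a compact set on which $\nabla d\neq0$. For a fixed large $\lambda$, with $\varphi=e^{\lambda\Psi}$, and for all large $s$,
\begin{equation}\label{eq:locC}
s^3\iint w^2e^{2s\varphi}\le C\iint|w_t-\cA w|^2e^{2s\varphi},\qquad w\in H^{1,2},\ \operatorname{supp}w\subset\Sigma .
\end{equation}

Fix $(t',x')\in I\times U$. Choose a smooth connected domain $U'\Subset U$ that contains $x'$ and the closure of a ball $B'\Subset B$. By \cite[Lemma~1.1]{FI}, there is $d\in C^2(\overline{U'})$ that is positive in $U'$, zero on $\partial U'$, and has no critical point outside $B'$. Put $\varepsilon=d(x')/4$.

Make a smooth increasing change of time that maps $I$ onto $\mathbb R$, sends $\tau$ to $0$, and gives $t'^2<\varepsilon$. This multiplies the diffusion by a smooth positive function of time and preserves the differential inequality on compact time intervals.

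Let $\zeta$ be smooth, zero on $(-\infty,\varepsilon]$ and equal to $1$ on $[2\varepsilon,\infty)$. Apply \eqref{eq:locC} to $w=\zeta(\Psi)v$, and \eqref{eq:BK} to $\Theta=e^{2s\varphi}\mathbf 1_{\{\Psi>2\varepsilon\}}$. We obtain
\[
(s^3-C)\iint_{\{\Psi>2\varepsilon\}}v^2e^{2s\varphi}\le C_v\exp(2se^{2\lambda\varepsilon}).
\]
Letting $s\to\infty$ shows that $v=0$ on $\{\Psi>2\varepsilon\}$, which is a neighbourhood of $(t',x')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glob}]
Let $t_*$ be the midpoint of $I=(t_0,t_1)$, and put $\theta=1/((t-t_0)(t_1-t))$ and $Pv=v_t-\cA v$. It suffices to find, for each $\varepsilon>0$, a bounded weight $\Theta$ such that
\begin{equation}\label{eq:globC}
\iint\Theta v^2\rho\le\varepsilon\iint\Theta|Pv|^2\rho+C_\varepsilon\iint_{I\times\omega_0}(v^2+|Pv|^2),
\end{equation}
where $\Theta$ has the monotonicity required in \eqref{eq:BK} with $\tau=t_*$, and has a positive lower bound on each $J\times\Omega$. Indeed, we insert the differential inequality in \eqref{eq:globC} and use \eqref{eq:BK}. For small $\varepsilon$, the global terms in $v$ are absorbed.

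For a uniformly parabolic operator with Dirichlet conditions, \cite[Lemma~1.2]{FI} provides a function $\varphi(x)$, positive on $\Ob$, such that for large $s$
\begin{equation}\label{eq:FI}
\iint(s\theta)^3e^{-2s\theta\varphi}v^2\le C\iint e^{-2s\theta\varphi}|Pv|^2+C\iint_{I\times\omega_0}(s\theta)^3e^{-2s\theta\varphi}v^2 .
\end{equation}
This proves \eqref{eq:globC} for $i=0$.

For $i=1,2$ we also need an estimate at the degenerate end. It is of the type proved in \cite{ACF,CFR,CMV}, and we include the short computation. Suppose first that $v$ vanishes near $x=1$. Put
\[
\psi=\frac{x^{2-K}}{(2-K)^2},\qquad\lambda=s\theta^2,\qquad w=e^{\lambda(\psi-R)}v,\qquad\mathcal B=\frac2{2-K}(x\partial_x+\gamma),
\]
where $R>\max\psi$, $\gamma=(1-K)/2$ for $i=1$, and $\gamma=1/2$ for $i=2$. Then $e^{\lambda(\psi-R)}Pv=P_1w+P_2w$, with
\[
P_1=A-\lambda^2\psi-\lambda'(\psi-R),\qquad P_2=\partial_t+\lambda\mathcal B .
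\]
Integration by parts in $x$ gives
\[
\la w,\mathcal Bw\ra=0,\qquad\la\psi w,\mathcal Bw\ra=-\la\psi w,w\ra,\qquad\la Aw,\mathcal Bw\ra=\la Aw,w\ra .
\]
The boundary terms near $0$ are bounded by $Cx\rho(w^2+x^Kw_x^2)$. They tend to zero along a sequence, because $\rho(w^2+x^Kw_x^2)$ is integrable. Consequently,
\[
\int_I\la P_1w,P_2w\ra\,dt=\int_I\Big[\lambda\la Aw,w\ra+(\lambda^3+2\lambda\lambda')\la\psi w,w\ra+\tfrac12\lambda''\la(\psi-R)w,w\ra\Big]dt .
\]

Next, $\lambda\|w\|_H^2\le C(\la Aw,w\ra+\lambda^2\la\psi w,w\ra)$. For $\lambda=1$, the corresponding inequality on the half-line follows from the positivity of $A$ on $(0,1)$ and a cut-off. The general case follows by dilation.

Since $|\lambda'|+|\lambda''|\le C\lambda^2/s$, we get $\int_I\la P_1w,P_2w\ra\ge c\int_I\lambda^2\|w\|_H^2$ for large $s$. With $\Theta_1=e^{2\lambda(\psi-R)}$, this yields
\begin{equation}\label{eq:degC}
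\iint\Theta_1v^2\rho\le Cs^{-2}\iint\Theta_1|Pv|^2\rho .
\end{equation}

For general $v$, write $\omega_0=(x_-,x_+)$ and fix $x_0\in\omega_0$. Take cut-offs $\chi_1,\chi_2$ whose derivatives are supported in some $\omega'\Subset\omega_0$, with
\[
\chi_1=1\text{ on }[0,x_0],\quad\chi_1=0\text{ on }[x_+,1],\qquad\chi_2=0\text{ on }[0,x_-],\quad\chi_2=1\text{ on }[x_0,1].
\]
Apply \eqref{eq:degC} to $\chi_1v$, and apply \eqref{eq:FI} on $(x_-,1)$ to $\chi_2v$. Define $\Theta=\Theta_1$ for $x<x_0$ and $\Theta=e^{-2s\theta\varphi}$ for $x>x_0$. Apart from the term $\varepsilon\iint\Theta|Pv|^2\rho$, all terms on the right are supported in $I\times\omega_0$. Both weights are at most $C_s\theta^{-2}$. So the terms containing $v_x$ are handled by Caccioppoli's inequality,
\[
\iint_{I\times\omega'}\theta^{-2}v_x^2\le C\iint_{I\times\omega_0}(v^2+|Pv|^2).
\]
This proves \eqref{eq:globC}.
\end{proof}

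\begin{proof}[Proof of Lemma~\ref{lem:mom}]
By scaling we may take $\delta=1$. Put $h=y'+\lambda y$ and $\tau=\min\{1,1/\lambda\}$. Then
\[
y=ce^{-\lambda t}+y_1,\qquad y_1(t)=\int_\tau^te^{-\lambda(t-s)}h(s)\,ds .
\]
For $s$ between $\tau$ and $t$ we have $e^{-\lambda(t-s)}\le e^{2-t/s}$. Indeed, $\lambda s\le1$ if $t<s\le\tau$, and $\lambda s\ge1$ if $\tau\le s<t$. By Minkowski's inequality,
\[
\|t^{k+1/2}y_1\|_{L^2}+\|t^ky_1\|_{L^1}\le C\int_0^1s^{k+1}|h(s)|\,ds\le C\|t^{k+1}h\|_{L^2}.
\]
Also
\[
\|t^{k+1/2}e^{-\lambda t}\|_{L^2(0,1)}\le C\tau^{k+1}\le C\int_0^1t^ke^{-\lambda t}\,dt .
\]
Since $c\int_0^1t^ke^{-\lambda t}\,dt=\int_0^1t^k(y-y_1)\,dt$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:X}]
For $i=0$, Hopf's lemma shows that $\phi_1$ and $(A+\kappa)^{-1}g$ are comparable to the distance to $\partial\Omega$. If $v\in\cX$ and $\chi$ is admissible, then $\Delta(\chi v)=2\partial_\nu\chi\,\partial_\nu v=0$ on $\partial\Omega$. The embedding is elliptic regularity.

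For $i=1,2$ the same arguments apply away from $x=0$, and the first sentence of the lemma is immediate. It remains to examine the degenerate end. Put
\[
(\ell(x),\nu)=
\begin{cases}
\big(x,\ \frac1{2-K}\big),& i=1,\\[2pt]
\big(x^{\max\{1-K,0\}},\ \frac{|1-K|}{2-K}\big),& i=2 .
\end{cases}
\]
Let $\mathcal J(r)=c_\nu r^{-\nu}J_\nu(r)$, where $J_\nu$ is the Bessel function and $c_\nu$ is chosen so that $\mathcal J(0)=1$. Then $|\mathcal J|\le1$ on $\mathbb R$, and the positive zeros $r_j$ of $\mathcal J$ are comparable to $j$. The normalized eigenfunctions and the eigenvalues of $A$ are
\[
\phi_j=c_j\,\ell(x)\,\mathcal J(r_jx^{1-K/2}),\qquad\lambda_j=(1-K/2)^2r_j^2 .
\]
Since $\mathcal J\ge1/2$ near $0$, the normalization forces $|c_j|\le Cj^C$. Expanding in eigenfunctions gives $|v|\le C\ell\,\|A^kv\|_H$ for a large $k$. The same bound applies to $Av$. As $\phi_1$ is comparable to $\ell$ near $0$, this proves the embedding.

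Finally, $(A+\kappa)^{-1}g$ is positive in $(0,1)$ by the maximum principle. Near $0$ it solves $(A+\kappa)v=0$ and belongs to the form domain. So it is there a positive multiple of the modified Bessel solution that behaves like $\ell(x)$. Hence $(A+\kappa)^{-1}g\gg0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} M. Aizenman, J. L. Lebowitz, Metastability effects in bootstrap percolation, J. Phys. A 21 (1988) 3801--3813.

\bibitem{AFI} M. Akil, G. Fragnelli, S. Ismail, Null-controllability and Carleman estimates for non-autonomous degenerate PDEs: a climatological application, J. Math. Anal. Appl. (2025).

\bibitem{ACF} F. Alabau-Boussouira, P. Cannarsa, G. Fragnelli, Carleman estimates for degenerate parabolic operators with applications to null controllability, J. Evol. Equ. 6 (2006) 161--204.

\bibitem{BK} A. L. Bukhgeim, M. V. Klibanov, Global uniqueness of a class of multidimensional inverse problems, Soviet Math. Dokl. 24 (1981) 244--247.

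\bibitem{CFR} P. Cannarsa, G. Fragnelli, D. Rocchetti, Controllability results for a class of one-dimensional degenerate parabolic problems in nondivergence form, J. Evol. Equ. 8 (2008) 583--616.

\bibitem{CMV} P. Cannarsa, P. Martinez, J. Vancostenoble, Carleman estimates for a class of degenerate parabolic operators, SIAM J. Control Optim. 47 (2008) 1--19.

\bibitem{CRZ} F. W. Chaves-Silva, L. Rosier, E. Zuazua, Null controllability of a system of viscoelasticity with a moving control, J. Math. Pures Appl. 101 (2014) 198--222.

\bibitem{CZZ} F. W. Chaves-Silva, X. Zhang, E. Zuazua, Controllability of evolution equations with memory, SIAM J. Control Optim. 55 (2017) 2437--2459.

\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GI} S. Guerrero, O. Yu. Imanuvilov, Remarks on non controllability of the heat equation with memory, ESAIM Control Optim. Calc. Var. 19 (2013) 288--300.

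\bibitem{JG1} D. P. Jha, R. K. George, Memory-type null controllability of parabolic equations with moving controls: a geometric characterization, arXiv:2512.13626 (2025).

\bibitem{JG2} D. P. Jha, R. K. George, Memory-type null controllability for non-autonomous degenerate parabolic equations with boundary degeneracy, arXiv:2604.02916 (2026).

\bibitem{KS} K. Kunisch, D. A. Souza, On the one-dimensional nonlinear monodomain equations with moving controls, arXiv:1702.00247 (2017).

\bibitem{X} Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory, preprint, arXiv:2612.26463 (2026).

\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995) 335--356.

\bibitem{Lions} J.-L. Lions, \'Equations diff\'erentielles op\'erationnelles et probl\`emes aux limites, Springer, 1961.

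\bibitem{LZZ} Q. L\"u, X. Zhang, E. Zuazua, Null control of heat equations with analytic memory kernels, arXiv:2511.02170 (2025).

\bibitem{WZZ} G. Wang, Y. Zhang, E. Zuazua, Observability for heat equations with time-dependent analytic memory, Arch. Ration. Mech. Anal. 248 (2024) 115.

\bibitem{Y} M. Yamamoto, Carleman estimates for parabolic equations and applications, Inverse Problems 25 (2009) 123013.

\end{thebibliography}
\end{document}
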